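# A Logarithmic False Alarm Barrier for Bayesian Counting of Sinusoids With a Fixed Hyperprior

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we study how far the Population Monte Carlo (PMC) sinusoid detector of Hong, Bugallo, and Djurić can be improved by more accurate sampling or by retuning the hyperprior of its amplitude parameter $\delta^2$. We analyze the exact maximum *a posteriori* (MAP) rule on $n\to\infty$ samples of white Gaussian noise. The models are equally probable, their number is fixed, and the hyperprior is proper and independent of $n$. If the hyperprior has a power tail of exponent $\alpha$, the false alarm probability $P_n$ is asymptotic to $\alpha/\log n$, which is $2/\log n$ for the published detector. If its support ends at a finite $g_*>1$, then $P_n\to1/(1+g_*)$. In both cases a false alarm selects the largest model with probability tending to one. For every hyperprior that gives positive mass to $\delta^2>1$, we prove that $\sum_nP_n/n$ diverges, so none attains $P_n=O((\log n)^{-1-\epsilon})$. With two models we determine the exact rate of divergence.**

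***Index Terms*—Bayesian methods, false alarm probability, $g$-prior, lower bounds, model selection, Population Monte Carlo (PMC).**

## I. Introduction

Counting sinusoids in noise is a standard test of model selection methods. Early Bayesian solutions replaced the marginal likelihood by a large-sample approximation, which gives a penalized likelihood rule [1]. The overestimation probability of such rules was analyzed in [2]. Andrieu and Doucet [3] instead introduced a hierarchical model with a $g$-prior on the amplitudes and sampled its posterior by reversible jump Markov chain Monte Carlo. Hong, Bugallo, and Djurić [4] made the model orders equally probable and used PMC. They proved that their estimates of the model probabilities converge as the population grows, and they proposed faster convergence and better kernels as research goals.

Progress on these goals brings the detector closer to the exact MAP rule. It is therefore important to know how well that rule performs.

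Several results bear on this question. The sensitivity of the posterior to the hyperprior was studied numerically in [5]. In linear regression, mixtures of $g$-priors that do not scale with the sample size can be inconsistent under the null model [6]. That setting has no unknown frequency over which the likelihood is averaged. Averages over many *independent* locations are treated in sparse detection [7] and in the random energy model [8], [9], where laws of large numbers and stable limits are known. Finally, the maximum of the periodogram has a Gumbel limit [10]. To our knowledge, none of this work gives the false alarm probability of the exact posterior in [4], or a lower bound valid across hyperpriors.

In this paper, we obtain both. The setting is noise-only data, a fixed number of equally probable models, and a hyperprior independent of the record length $n$. For the hyperprior of [4], the false alarm probability is asymptotic to $2/\log n$. No hyperprior that allows $\delta^2>1$ makes the false alarm probabilities summable against $1/n$. The proofs use the split into a truncated sum and a few extreme terms from [7]–[9]. They also use Berman's idea of studying maxima through the time a process spends above a level [11]. These tools have to be applied here to a continuum of dependent frequencies, to several sinusoids at once, and to events of vanishing probability.

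Section II formulates the problem, Section III states the results, and Section IV applies them to three hyperpriors. Section V concludes, and the appendices contain the proofs.

## II. Formulation of the Problem

Let $\mathbf y=(y[0],\dots,y[n-1])^\top$. Under model $\mathcal M_k$, $0\le k\le K-1$,
$$\mathbf y=\mathbf H(\boldsymbol\omega)\mathbf a+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I),$$
where the $2k$ columns of $\mathbf H(\boldsymbol\omega)$ sample $\cos\omega_jt$ and $\sin\omega_jt$. The priors of [4] are as follows:

- $p(k)=1/K$ and $p(\sigma^2)\propto1/\sigma^2$;
- the $\omega_j$ are independent with the uniform law $\mu$ on $[0,\pi]$;
- $\mathbf a\sim\mathcal N(\mathbf 0,\sigma^2\delta^2(\mathbf H^\top\mathbf H)^{-1})$, with a hyperprior on $\delta^2$.

We allow any probability law on $(0,\infty)$ as the hyperprior and write $\Pr$ for it. Put $u=1/(1+\delta^2)$. Let $\nu$ be the law of $u$, and let $u_*$ be the infimum of its support.

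Let $\boldsymbol\Pi_{\boldsymbol\omega}$ project onto the columns of $\mathbf H(\boldsymbol\omega)$. By [4, eq. (26)], $p(k|\mathbf y)$ is proportional to the Bayes factor
$$B_k=\iint L_k(u,\boldsymbol\omega)\,\mu^k(d\boldsymbol\omega)\,\nu(du),\qquad 
L_k=u^k\Big(1-(1-u)\frac{\mathbf y^\top\boldsymbol\Pi_{\boldsymbol\omega}\mathbf y}{\|\mathbf y\|^2}\Big)^{-n/2},\tag{1}$$
with $B_0=1$. The MAP order $\hat k$ is the smallest maximizer of $B_k$.

Throughout, $P$ and $E$ refer to data generated by $\mathcal M_0$. Since (1) is scale invariant, we take $\sigma=1$. The false alarm probability is
$$P_n=P(\hat k\ne0)=P\big(\max_{k\ge1}B_k>1\big).$$
Unless stated otherwise, $K\ge2$ and the hyperprior are fixed, and limits are taken as $n\to\infty$.

Lower bounds on $P_n$ pass to samplers. Suppose that, for each $\mathbf y$, estimates of $p(k|\mathbf y)$ converge in probability as the population size $N$ grows, as in [4, Theorem 1]. By Fatou's lemma, the sampler's false alarm probability then has lower limit at least $P_n$ as $N\to\infty$, whatever its kernels.

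## III. False Alarm Probability of the MAP Rule

### A. The Posterior Under Noise

The prior expected energy of one sinusoid over the whole record is $2\sigma^2\delta^2$, which does not grow with $n$. The largest peaks of the noise periodogram grow like $\log n$. As [7] would suggest, the models therefore become indistinguishable.

*Proposition 1:* For every hyperprior and every $k$, $B_k\to1$ and $p(k|\mathbf y)\to1/K$ in probability.

*Proof:* See Appendix F. ■

The decision thus depends on the small differences $B_k-1$. Each has mean zero, but part of this mean comes from peaks too high to appear in a typical record. For a hyperprior with unbounded support, the resulting typical deficit of $B_1$ is governed by
$$\Phi(x)=\int e^{-ux}\,\nu(du)\tag{2}$$
near $x=\log n$. A false alarm occurs when one peak is high enough to cover the deficit. The theorems below make this description precise.

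### B. Exact Rates

*Theorem 1:* Suppose that $\Pr(\delta^2>g)\sim c_0g^{-\alpha}$ as $g\to\infty$, where $c_0,\alpha>0$. Then
$$P_n\sim\frac{\alpha}{\log n},\qquad P(\hat k=K-1\mid\hat k\ne0)\to1.$$

*Proof:* See Appendix C. ■

The constant depends on neither $c_0$ nor $K$. The reason is that all the nonnull models overtake $\mathcal M_0$ at asymptotically the same peak height.

*Theorem 2:* Suppose that the support of $\delta^2$ has a finite upper endpoint $g_*>1$. Then
$$P_n\to\frac1{1+g_*},\qquad P(\hat k=K-1\mid\hat k\ne0)\to1.$$

*Proof:* See Appendix D. ■

### C. Lower Bound

Theorem 1 shows that heavier tails reduce false alarms. The next theorem limits what any choice of tail can achieve. It assumes no density and no regularity.

*Theorem 3:* Suppose that $\Pr(\delta^2>1)>0$. If $K=2$, then
$$\sum_{m=2K}^{n}\frac{P_m}{m}\sim\log\frac1{\Phi(\log n)}.\tag{3}$$
For every $K\ge2$, the left side is at least $1-o(1)$ times the right side. In particular,
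$$\sum_n\frac{P_n}{n}=\infty,$$
and $P_n=O((\log n)^{-1-\epsilon})$ is impossible for every $\epsilon>0$.

*Proof:* See Appendix E. ■

For $K=2$, no rate of divergence holds for all hyperpriors. Indeed, $\Phi(x)\ge e^{-1}\nu((0,1/x])$, and this bound can tend to zero arbitrarily slowly.

### D. Discussion

Theorem 3 assumes equal model probabilities and a hyperprior independent of $n$. The next result describes what happens when either assumption is dropped.

*Proposition 2:*

1. If the hyperprior is fixed with unbounded support, and $p(k)$ is any fixed positive prior, then the MAP false alarm probability is $n^{-o(1)}$.
2. If $p(k)=1/K$ and the hyperprior depends on $n$ so that $\delta^2\ge n^\gamma$ almost surely, where $0<\gamma\le1/2$, then $P_n=O(n^{-\gamma}\log n)$.

*Proof:* See Appendix F. ■

With an unbounded hyperprior, fixed odds in favor of $\mathcal M_0$ thus do not give a polynomial rate. Scaling $\delta^2$ with $n$, the remedy used for linear regression in [6], does.

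Our results are asymptotic in $\log n$ and give no numerical guarantee at the length $n=64$ used in [4]. They also do not treat overestimation when sinusoids are present.

## IV. Examples

### A. Inverse Gamma Hyperprior

The experiments in [4] use $K=5$ and $\delta^2\sim\mathcal{IG}(2,10)$, for which $\Pr(\delta^2>g)\sim50g^{-2}$. Under noise, each posterior model probability tends to $1/5$. The MAP rule reports four sinusoids with probability $(2+o(1))/\log n$. It reports one, two, or three with total probability $o(1/\log n)$.

### B. Fixed Hyperparameter

If $\delta^2=g>1$ is a constant, Theorem 2 gives $P_n\to1/(1+g)$. For example, $g=19$ gives an asymptotic false alarm level of five percent for every fixed $K$.

### C. Logarithmic Tail

Let $\Pr(\delta^2>g)\sim1/\log g$. The inequalities
$$e^{-1}\nu((0,1/x])\le\Phi(x)\le\nu((0,x^{-1/2}])+e^{-\sqrt x}$$
show that $\Phi(x)$ has order $1/\log x$. For $K=2$, the sum in (3) is then asymptotic to $\log\log\log n$.

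## V. Conclusion

We have determined the asymptotic false alarm probability of the posterior targeted in [4], for hyperpriors with a power tail and for bounded hyperpriors that allow $\delta^2>1$. We have also proved a logarithmic lower bound for all fixed hyperpriors that allow $\delta^2>1$. With equally probable models, neither exact computation nor retuning within this class gives a polynomial false alarm rate, while scaling the amplitude prior with the record length does. A growing number of models and overestimation in the presence of signals remain to be studied.

## Appendix A: Peaks of the Periodogram

Throughout the appendices, $n$ is large, and $c,C$ are positive constants that may change from line to line. Put
$$\ell=\log n,\qquad b=\ell+\tfrac12\log(\pi\ell/12).$$
Let $\lambda$ be a sequence with $\ell^{2/3}\le\lambda=o(\ell)$. Unless another choice is made, $\lambda=\ell^{2/3}$. A quantity is *negligible* if it is $O(e^{-r\lambda})$ for every $r$. In particular, $n^{-c}$ is negligible.

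With $\tau=t-(n-1)/2$, define
$$X(\omega)=n^{-1/2}\sum_ty[t]e^{i\omega\tau},\qquad I=|X|^2,\qquad D(\theta)=\frac{\sin(n\theta/2)}{n\sin(\theta/2)}.$$
The Gaussian processes $\operatorname{Re}X$ and $\operatorname{Im}X$ are independent, with covariances $\frac12[D(\omega-\omega')\pm D(\omega+\omega')]$. Hence
$$P(I(\omega)>x)\le\exp\{-x/(1+|D(2\omega)|)\}.\tag{4}$$

Let $\Omega=[n^{-1/2},\pi-n^{-1/2}]$. Let $\Omega_m$ consist of the points of $\Omega^m$ whose coordinates are more than $n^{-1/2}$ apart. For fixed $m$, $\mu^m(\Omega_m)=1-O(n^{-1/2})$.

On $\Omega_m$, the vector $\sqrt2(\operatorname{Re}X(\omega_j),\operatorname{Im}X(\omega_j))_{j\le m}$ has covariance $\mathbf I+O(n^{-1/2})$. This matrix is also the Gram matrix of the corresponding scaled sinusoids. Therefore
$$\mathbf y^\top\boldsymbol\Pi_{\boldsymbol\omega}\mathbf y=(2+O(n^{-1/2}))\sum_jI(\omega_j).\tag{5}$$
For nonnegative $g_j$ supported on $[0,2\ell]$, comparison of Gaussian densities gives
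$$E\prod_jg_j(I(\omega_j))=(1+O(\ell n^{-1/2}))\prod_j\int g_j(x)e^{-x}dx.\tag{6}$$

We call the connected components of $\{\omega\in[0,\pi]:I(\omega)>\ell\}$ *peaks*.

*Lemma 1:* There is an event $G$, with $P(G^c)$ negligible, on which:

1. $\sup I\le2\ell$ and $|\,\|\mathbf y\|^2/n-1|\le\ell n^{-1/2}$;
2. the peaks lie in $\Omega$, have length $O(1/n)$, and are more than $n^{-1/2}$ apart;
3. $I''=-(1+o(1))n^2\ell/6$ on all peaks, with a deterministic bound on the $o(1)$.

Property 1 alone fails with probability $O(n^{-1/2})$.

*Proof:* Take a uniform grid with mesh between $1/(2n\ell)$ and $1/(n\ell)$. Bernstein's inequality, $\sup|X'|\le(n/2)\sup|X|$, shows that $\sup I$ is at most $1+O(1/\ell)$ times the grid maximum.

There are $O(\ell)$ grid points within $10/n$ of an endpoint, and for them (4) is at most $e^{-x/2}$. At the others $|D(2\omega)|\le1/9$, so (4) is at most $e^{-0.9x}$. A union bound at $x=1.9\ell$, together with a chi-square tail bound, proves property 1 with the stated probability.

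Assume property 1. Bernstein's inequality now gives $|I^{(j)}|\le2\ell n^j$. Call a grid point *high* if $I>\ell-2$ there. The grid point nearest to any point of a peak is high. By the same tail bounds, no high point lies within $3n^{-1/2}$ of an endpoint, except with probability $O(\ell n^{-0.4})$.

Next, let $X_1$ and $X_2$ be defined like $X$, with the additional weights
$$\sqrt{12}\,(\tau/n)\quad\text{and}\quad\sqrt{180}\,\big((\tau/n)^2-1/12\big).$$
Together with the constant, these polynomials in $\tau/n$ are orthonormal on $[-1/2,1/2]$. Riemann sums and summation by parts show that, on $\Omega$, the six real coordinates of $\sqrt2(X,X_1,X_2)$ have covariance $\mathbf I+O(n^{-1/2})$. Consequently
$$|X|^2+|X_1|^2+|X_2|^2\le\ell+\sqrt{\lambda\ell}$$
at all grid points of $\Omega$, except with the negligible probability $O(\ell^3e^{-\sqrt{\lambda\ell}})$.

At a high point we then have $I\sim\ell$ and $|X_1|^2+|X_2|^2=o(\ell)$. Hence
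$$I''=n^2\Big(\frac{|X_1|^2-I}{6}-\frac{2\operatorname{Re}(\bar XX_2)}{\sqrt{180}}\Big)=-(1+o(1))\frac{n^2\ell}6 .$$
Moving by one mesh changes $I''$ by at most $2n^2$. This proves property 3, which implies the length bound.

It remains to separate the peaks. Since $|I'''|\le2\ell n^3$, $I$ is concave within $1/(20n)$ of any point of a peak. Distinct peaks are therefore at least that far apart. If two are within $n^{-1/2}$, there are two high points at a distance $\theta\in[1/(25n),2n^{-1/2}]$.

The largest eigenvalue of the normalized covariance of such a pair is at most $1+|D(\theta)|+o(1)$. Both points are thus high with probability at most $n^{-2/(1+|D(\theta)|)+o(1)}$. There are $O(n\ell^2)$ pairs with $\theta\le30/n$, and for them $|D|\le1-c$. There are $O(n^{3/2}\ell^2)$ other pairs, and for them $|D|\le1/9$. The total probability is $O(n^{-c})$. ■

On $G$, denote the peaks by $\mathcal C_i$ and their heights by $x_1\ge x_2\ge\cdots$. Missing heights are set to $-\infty$. On either side of the maximum of a peak, property 3 gives
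$$(I')^2=(1+o(1))(n^2\ell/3)(x_i-I).$$
Changing variables, we obtain, uniformly over $i$ and measurable $g\ge0$,
$$\int_{\mathcal C_i}g(I)\,d\mu=(1+o(1))\,e^{-b}\int_\ell^{x_i}\frac{g(x)}{\sqrt{\pi(x_i-x)}}\,dx.\tag{7}$$
Let $\Lambda(z)$ be the number of peaks higher than $z$. All peak counts are set to zero outside $G$.

*Lemma 2:* For fixed $m$, uniformly in $z_1,\dots,z_m\in[\ell,\ell+\lambda]$,
$$E\,\#\{(i_1,\dots,i_m)\text{ distinct}:x_{i_j}>z_j\text{ for all }j\}\sim\prod_je^{b-z_j}.\tag{8}$$
Consequently:

1. On each half-line $(s_0,\infty)$, the points $x_i-b$ converge in law to a Poisson process of intensity $e^{-s}ds$.
2. If $s\to\infty$ and $s\le\lambda/2$, then $P(G,\ x_1>b+s)\sim e^{-s}$.
3. For such $s$, outside an event of probability $o(e^{-s})$, $G$ holds, $x_2\le b+2s/3$, and $\Lambda(b)\le e^{s/4}$.

*Proof:* Put $g_z(x)=(\pi(x-z))^{-1/2}\mathbf 1\{z<x\le2\ell\}$. For this function, the integral on the right of (7) equals $\mathbf 1\{x_i>z\}$. By property 2 of Lemma 1, the count in (8) is therefore $(1+o(1))Z$ on $G$, where
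$$Z=e^{mb}\int_{\Omega_m}\prod_jg_{z_j}(I(\omega_j))\,d\mu^m .$$
By (6), $EZ\sim\prod_je^{b-z_j}\ge e^{-m\lambda}$. It suffices to prove that $E[Z\mathbf 1_{G^c}]$ is negligible.

Let $\Theta(\mathbf y)$ be the $L^2(\Omega,\mu)$ norm of $(|X|-\sqrt\ell+1)_+$. Then $\mu\{\omega\in\Omega:I>\ell\}\le\Theta^2$. By Parseval's identity, $\Theta$ is $n^{-1/2}$-Lipschitz in $\mathbf y$. By (4), $E\Theta^2\le Ce^{2\sqrt\ell}/n$. Gaussian concentration then gives $E\Theta^{4m}\le(Ce^\lambda/n)^{2m}$.

Apply Hölder's inequality on $P\otimes\mu^m$, using (6) for the integrable functions $g_{z_j}^{3/2}$, and then the Cauchy–Schwarz inequality:
$$E[Z\mathbf 1_{G^c}]\le Ce^{mb}n^{-2m/3}\big(E[\Theta^{2m}\mathbf 1_{G^c}]\big)^{1/3}\le C\ell^{m/2}e^{m\lambda/3}P(G^c)^{1/6}.$$
This is negligible, which proves (8).

By inclusion–exclusion, (8) gives the joint factorial moments of the counts in disjoint intervals. The method of moments yields statement 1. Statement 2 follows from
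$$E\Lambda-\tfrac12E[\Lambda(\Lambda-1)]\le P(\Lambda\ge1)\le E\Lambda .$$
Finally, (8) gives $P(G,\ x_2>b+2s/3)=O(e^{-4s/3})$ and $E\Lambda(b)^8=O(1)$. Markov's inequality completes statement 3. ■

## Appendix B: Expansion of the Bayes Factors

We first control the frequencies at which the periodogram is not exceptionally high.

*Lemma 3:* Fix $\beta\in(1/2,1]$. If $z\in[\ell,2\ell]$ and $0\le g(x)\le e^{\beta(x-z)}\mathbf 1\{x\le z\}$, then
$$\iint_{\Omega^2}\big|\operatorname{Cov}\big(g(I(\omega)),g(I(\omega'))\big)\big|\,d\mu^2\le Ce^{-z-b},$$
where $C$ depends only on $\beta$.

*Proof:* Let $\boldsymbol\xi(\omega)$ be $(\operatorname{Re}X,\operatorname{Im}X)$ with both coordinates scaled to unit variance, and let $J=|\boldsymbol\xi|^2/2$. Since $J=(1+O(n^{-1/2}))I$, we can write $g(I(\omega))=g_\omega(\boldsymbol\xi)$, where $g_\omega$ is even and
$$0\le g_\omega\le Ce^{\beta(J-z)}\mathbf 1\{J\le z+1\}.$$

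Let $\boldsymbol\xi,\boldsymbol\xi'$ be standard normal vectors with cross-covariance $r\mathbf I$, $0\le r\le1$. Put $\Gamma_\omega(r)=\operatorname{Cov}(g_\omega(\boldsymbol\xi),g_\omega(\boldsymbol\xi'))$. The Hermite expansion expresses $\Gamma_\omega$ as a series in $r^2,r^4,\dots$ with nonnegative coefficients. In particular, $\Gamma_\omega(r)/r^2$ is nondecreasing.

Fix $r_0\in[1/2,1)$ with $2/(1+r_0)<2\beta$, and let $r\ge r_0$. The average $(J+J')/2$ is a sum of two independent exponential variables with means $(1\pm r)/2$. Its tail at $x$ is at most $2e^{-2x/(1+r)}$. Summing over unit intervals below $z+1$ gives
$$\Gamma_\omega(r)\le C\sum_{j\ge0}e^{-2\beta j}e^{-2(z-j)/(1+r)}\le Ce^{-z-(1-r)z/2}.$$
With the monotonicity above, this yields $\Gamma_\omega(r)\le Cr^2e^{-z-c(1-r)z}$ for all $r\in[0,1]$.

The actual cross-covariance of $\boldsymbol\xi(\omega)$ and $\boldsymbol\xi(\omega')$ is diagonal. Let $\rho$ be its norm, and put $v=n|\omega-\omega'|$. The formula for $D$, with $\sin\frac{\omega+\omega'}2\ge|\sin\frac{\omega-\omega'}2|$, gives
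$$\rho\le C\min(1,1/v),\qquad1-\rho\ge c\min(1,v^2)-Cn^{-1/2}.$$
By the Hermite expansion and the Cauchy–Schwarz inequality, the covariance in the lemma has modulus at most
$$\sqrt{\Gamma_\omega(\rho)\Gamma_{\omega'}(\rho)}\le Ce^{-z}\min(1,v^{-2})\,e^{-c\ell\min(1,v^2)}.$$
Its integral is at most $Ce^{-z}/(n\sqrt\ell)\le Ce^{-z-b}$. ■

Fix a real $s_0$, and put $z=b+s_0$ and $w_u(x)=ue^{(1-u)x}$. For the part below $z$, define
$$A_u=\int_\Omega w_u(I)\mathbf 1\{I\le z\}\,d\mu,\qquad F_u=1-e^{-uz},\qquad Y_u=A_u-F_u .$$
For the part above $z$, define on $G$
$$W_{u,i}=\int_{\mathcal C_i}w_u(I)\mathbf 1\{I>z\}\,d\mu,\qquad W_u=\sum_iW_{u,i},\qquad Q_u=\sum_{i\ne j}W_{u,i}W_{u,j}.$$
Finally, put $\kappa_u=ue^{-uz}$, so that $\kappa_u\le1/\ell$.

*Lemma 4:* Fix $u_1\in(0,1/2)$. On $G$, for $1\le k\le K-1$,
$$B_k=(1+O(\ell^2n^{-1/2}))\int\big[F_u^k+kF_u^{k-1}(Y_u+W_u)+\varepsilon_{k,u}\big]\nu(du)+B_k^\circ.\tag{9}$$
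Here $B_k^\circ\ge0$, $EB_k^\circ=O(n^{-1/2})$, $\varepsilon_{1,u}=0$, and
$$|\varepsilon_{k,u}|\le C(1+A_u+W_u)^k(R_u^2+R_uW_u+Q_u)\tag{10}$$
for certain random variables $R_u\ge0$. Moreover,
$$EY_u^2\le Ce^{s_0}(\kappa_u+n^{-u_1})^2,\qquad ER_u^2\le Ce^{s_0}(\kappa_u+n^{-u_1})^2+Cn^{-1/2},\tag{11}$$
$$P\big(\sup_uA_u>2\log\ell\big)=O(\ell^{-2}).\tag{12}$$
The constants in (11) do not depend on $u$ or $s_0$, although the required size of $n$ may depend on $s_0$.

*Proof:* For almost every $\boldsymbol\omega$, the ratio $\mathbf y^\top\boldsymbol\Pi_{\boldsymbol\omega}\mathbf y/\|\mathbf y\|^2$ has the $\mathrm{Beta}(k,n/2-k)$ law. Euler's integral then gives $EL_k=1$. Let $B_k^\circ$ be the part of (1) outside $\Omega_k$. Its mean is $O(n^{-1/2})$.

On $\Omega_k$, (5) and property 1 of Lemma 1 give, uniformly in $u$,
$$L_k=(1+O(\ell^2n^{-1/2}))\prod_jw_u(I(\omega_j)).\tag{13}$$
This proves (9) for $k=1$.

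Call a coordinate *low* if $I\le z$ there. Let $\Delta_u$ be the integral of $w_u(I(\omega))w_u(I(\omega'))$ over the low pairs in $\Omega^2$ with $|\omega-\omega'|\le n^{-1/2}$. The low part of an interval of length $2n^{-1/2}$ then contributes at most $2\sqrt{\Delta_u}$ to $A_u$.

For $k\ge2$, the quantity $A_u^k+kA_u^{k-1}W_u$ is the integral of $\prod_jw_u(I(\omega_j))$ over the points of $\Omega^k$ with at most one coordinate that is not low. Every point in the symmetric difference of this set and $\Omega_k$ has one of the following:

- two low coordinates within $n^{-1/2}$;
- a low coordinate within $n^{-1/2}$ of one that is not low;
- two coordinates that are not low and lie in different peaks.

The integrals over the two sets therefore differ by at most
$$k^2(A_u+W_u)^{k-2}\big(\Delta_u+2\sqrt{\Delta_u}\,W_u+Q_u\big).$$
Expanding in $A_u$ around $F_u$ proves (9) and (10), with $R_u^2=Y_u^2+\Delta_u$.

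By (6), $EA_u=F_u+O(\ell n^{-1/2})$. Considering $u\le u_1$ and $u>u_1$ separately shows that, for $0\le x\le z$,
$$w_u(x)\le e^z(\kappa_u+n^{-u_1})\,e^{(1-u_1)(x-z)}.$$
Lemma 3 thus bounds the integrated absolute covariance by $Ce^{s_0}(\kappa_u+n^{-u_1})^2$. This bounds $\operatorname{Var}A_u$. It also bounds $E\Delta_u$, after adding $O(n^{-1/2})$ for the product of the means. Hence (11) holds.

Finally, $w_u(x)\le e^x/\max(1,x)$ for all $u$. Thus $\sup_uA_u$ is at most the integral of $e^I/\max(1,I)$ over the low part of $\Omega$. By (6), this integral has mean $(1+o(1))\log\ell$. On $[0,z]$ we have $e^x/\max(1,x)\le Cz^{-1}e^ze^{3(x-z)/4}$, so Lemma 3 bounds its variance by $O(\ell^{-2})$. Chebyshev's inequality gives (12). ■

We record some consequences for later use. Put
$$\phi=-\Phi',\qquad\psi(x)=e^x\phi(x)=\int w_u(x)\,\nu(du),\qquad h=\frac\phi\Phi,\qquad\tilde h=-\frac{\phi'}\phi .$$
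The functions $h$ and $\tilde h$ are the means of $u$ under the laws proportional to $e^{-ux}\nu(du)$ and $ue^{-ux}\nu(du)$. Both lie in $(0,1)$ and tend to $u_*$. Hence
$$\phi(x)=e^{-(u_*+o(1))x},\qquad\frac{\psi'}\psi\to1-u_*,\qquad\int\kappa_u\,d\nu=\phi(z),\qquad\int\kappa_u^2\,d\nu\le\frac{\phi(z)}\ell.\tag{14}$$

If $u_*<1/2$, we always choose $u_1\in(u_*,1/2)$. Then (11), (14), and Minkowski's inequality give
$$E\Big(\int|Y_u|\,d\nu\Big)^2\le Ce^{s_0}\phi(z)^2,\qquad E\int R_u^2\,d\nu=O(\phi(z)/\ell).\tag{15}$$

For a peak with $x_i>z$, (7) and (14) give, uniformly on $G$,
$$\int W_{u,i}\,d\nu\sim e^{-b}\psi(x_i)\int_0^{x_i-z}\frac{e^{-(1-u_*)t}}{\sqrt{\pi t}}\,dt,\tag{16}$$
$$V_i:=\int_{\mathcal C_i}e^I\mathbf 1\{I>z\}\,d\mu\sim e^{x_i-b}\int_0^{x_i-z}\frac{e^{-t}}{\sqrt{\pi t}}\,dt.\tag{17}$$
Put $V=\sum_iV_i$. We have $W_{u,i}\le\kappa_uV_i$, and Lemma 2 shows that $V=O_P(1)$.

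## Appendix C: Proof of Theorem 1

Let $T_k$ be the maximum of $k$ independent unit exponential variables, and put $d_k=ET_k^\alpha$. Then $0<d_1<d_2<\cdots$. Define
$$\Phi_k(x)=\int[1-(1-e^{-ux})^k]\,\nu(du)=E\,\nu((0,T_k/x)),\qquad\phi_k=-\Phi_k'.$$
Since $\nu((0,r))\sim c_0r^\alpha$ as $r\to0$, dominated convergence gives $\Phi_k(x)\sim c_0d_kx^{-\alpha}$. The function $\phi$ is monotone, so the monotone density theorem gives $\phi(x)\sim\alpha\Phi(x)/x$. Differentiating $\Phi_k(x)=\sum_{j=1}^k(-1)^{j-1}\binom kj\Phi(jx)$, we obtain
$$\Phi_k(b)\sim c_0d_k\ell^{-\alpha},\qquad\phi_k(b)\sim\alpha c_0d_k\ell^{-\alpha-1}.\tag{18}$$

Take $z=b$. Outside an event of probability $o(1/\ell)$, all of the following hold:

- $G$ holds, $x_1\le b+\log(\ell\log\ell)$, $x_2\le b+\frac23\log\ell$, and $\Lambda(b)\le\ell^{1/4}$, by Lemma 2;
- $\sup_uA_u\le2\log\ell$, by (12);
- $\int|Y_u|\,d\nu\le\ell^{-\alpha-1/4}$ and $\int R_u^2\,d\nu\le\ell^{-\alpha-1/2}$, each failing with probability $O(\ell^{-3/2})$ by (15);
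- $B_k^\circ\le n^{-1/4}$ for all $k$, by Markov's inequality.

Assume these bounds. By (17), $V\le3\ell\log\ell$ and $V-V_1\le2\ell^{11/12}$. Hence $1+A_u+W_u=O(\log\ell)$. Since $\int\kappa_u^2\,d\nu=O(\ell^{-\alpha-2})$, we have
$$\int W_u^2\,d\nu=O(\ell^{-\alpha}\log^2\ell),$$
$$\int Q_u\,d\nu\le2V(V-V_1)\int\kappa_u^2\,d\nu=O(\ell^{-\alpha-1/12}\log\ell).$$
The Cauchy–Schwarz inequality gives $\int R_uW_u\,d\nu=O(\ell^{-\alpha-1/4}\log\ell)$. By (10), $\int|\varepsilon_{k,u}|\,d\nu=o(\ell^{-\alpha})$.

Because $I\le b+2\log\ell$, we also have $0\le\kappa_uV-W_u\le2u\kappa_uV\log\ell$. Furthermore,
$$\int u\kappa_u\,d\nu\le Cb^{-2}\Phi(b/2)=O(\ell^{-\alpha-2}).$$
Replacing $W_u$ by $\kappa_uV$ in (9) therefore costs $o(\ell^{-\alpha})$. It follows that
$$B_k=1-\Phi_k(b)+\phi_k(b)V+o(\ell^{-\alpha}).$$
By (18),
$$B_k-1=\frac{c_0d_k}{\ell^\alpha}\Big[(1+o(1))\frac{\alpha V}\ell-1+o(1)\Big],\tag{19}$$
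where the errors have deterministic bounds.

Fix $\eta\in(0,1)$. If $\alpha V/\ell\le1-\eta$, then (19) gives $\hat k=0$. If $\alpha V/\ell\ge1+\eta$, it gives $B_0<B_1<\dots<B_{K-1}$, because $d_k$ is strictly increasing.

Finally, Lemma 2, (17), and $V-V_1=o(\ell)$ show that $P(G,\ V>r\ell)\sim1/(r\ell)$ for each fixed $r>0$. Therefore
$$\frac\alpha{1+\eta}\le\liminf\ell\,P(\hat k=K-1)\le\limsup\ell P_n\le\frac\alpha{1-\eta}.$$
Letting $\eta\to0$ proves both assertions. ■

## Appendix D: Proof of Theorem 2

Here $u_*=1/(1+g_*)\in(0,1/2)$. Put $\beta=1-u_*$. By (14), $\ell^2n^{-1/2}=o(\phi(b))$. For fixed $s_0$, (9) therefore gives
$$\frac{B_1-1}{\phi(b)}=\frac{\int W_u\,d\nu-\Phi(z)}{\phi(b)}+\frac{\int Y_u\,d\nu}{\phi(b)}+o_P(1).\tag{20}$$

For $s>s_0$, define
$$f_{s_0}(s)=\int_0^{s-s_0}\frac{e^{\beta(s-t)}}{\sqrt{\pi t}}\,dt,$$
and set $f_{s_0}=0$ elsewhere. By (14), (16), and Lemma 2, $\int W_u\,d\nu/\phi(b)$ converges in law to $\sum_if_{s_0}(s_i)$, where $(s_i)$ is a Poisson process of intensity $e^{-s}ds$. Also,
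$$\frac{\Phi(z)}{\phi(b)}\to\frac{e^{-u_*s_0}}{u_*}=\int f_{s_0}(s)e^{-s}ds.$$
The first term on the right of (20) thus converges to the compensated Poisson sum of $f_{s_0}$.

As $s_0\to-\infty$, $f_{s_0}$ increases to $f(s)=\beta^{-1/2}e^{\beta s}$. Since $1/2<\beta<1$, this convergence holds in $L^2(e^{-s}ds)$ on the negative half-line and in $L^1(e^{-s}ds)$ on the positive half-line. The compensated sums therefore converge to the compensated sum $S$ of $f$.

By (15), the second term in (20) has limiting mean square at most $Ce^{(1-2u_*)s_0}$, which vanishes as $s_0\to-\infty$. We conclude that
$$(B_1-1)/\phi(b)\Rightarrow S.$$

The Lévy measure of $S$ gives mass $(\sqrt\beta\,r)^{-1/\beta}$ to $(r,\infty)$ and no mass to negative values. Hence $S$ is a zero-mean stable variable of index $1/\beta\in(1,2)$ with only positive jumps. Such a variable has a density, and it is positive with probability one minus the reciprocal of its index [12, Sec. VIII.1]. Thus $P(S>0)=u_*$.

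To treat $k\ge2$, take $z=b$. We have $R_uW_u+Q_u\le R_u^2+2W_u^2$ and $\int W_u^2\,d\nu\le V^2\phi(b)/\ell$. By (10), (12), and (15),
$$\int|\varepsilon_{k,u}|\,d\nu=O_P\big(\phi(b)(\log\ell)^k/\ell\big).$$
The expression $F_u^k+kF_u^{k-1}(Y_u+W_u)$ differs from $1+k(Y_u+W_u-e^{-ub})$ by at most
$$Ce^{-u_*b}\big(e^{-ub}+|Y_u|+W_u\big).$$
The $\nu$-integral of this bound is $o_P(\phi(b))$. Hence
$$B_k-1=k(B_1-1)+o_P(\phi(b)).$$
Since $S$ has no atom at zero, $P(\hat k=K-1)\to u_*$ and $P(\hat k=0)\to1-u_*$. ■

## Appendix E: Proof of Theorem 3

Put $q_n=P(B_1>1)$. Then $P_n\ge q_n$, with equality when $K=2$. Also, $\Phi(x)\to0$ because the hyperprior is proper. It suffices to prove (3) for $q_n$.

The hypothesis means that $u_*<1/2$. If $u_*>0$, Theorem 2 gives $q_n\to u_*$, and both sides of (3) are asymptotic to $u_*\log n$. Assume from now on that $u_*=0$.

The function $\psi$ increases strictly to infinity. Define $\zeta(x)>x$ by
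$$\psi(\zeta(x))=e^x\Phi(x),$$
and put $s=\zeta(b)-b$. Taking logarithms gives
$$\int_b^{b+s}(1-\tilde h(x))\,dx=\log\frac1{h(b)}.$$
Thus $s\sim\log(1/h(b))\to\infty$. Since $h(b)\ge\phi(b)=n^{-o(1)}$, we also have $s=o(\ell)$. Choose $\lambda=\ell^{2/3}+3s$ and $z=b$. We first show that $q_n\sim e^{-s}$.

Fix a small $\eta>0$. By (15),
$$P\Big(\int|Y_u|\,d\nu>\eta\Phi(b)\Big)\le\frac{Ch(b)^2}{\eta^2}=e^{-(2+o(1))s}.$$
Moreover, $P(B_1^\circ>\eta\Phi(b))\le n^{-1/2+o(1)}$, and $\ell^2n^{-1/2}=o(\Phi(b))$. Write $\overline W=\int W_u\,d\nu$. By (9), outside an event of probability $o(e^{-s})$,
$$\overline W\ge(1+3\eta)\Phi(b)\ \Longrightarrow\ B_1>1\ \Longrightarrow\ \overline W\ge(1-3\eta)\Phi(b).\tag{21}$$

By definition, $e^{-b}\psi(b+s)=\Phi(b)$. On the event in statement 3 of Lemma 2, (14) and (16) bound the contribution of all peaks except the highest by
$$e^{s/4}\,e^{-(1/3+o(1))s}\,\Phi(b)=o(\Phi(b)).$$
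Now fix a real $t$. By (14) and (16), the highest peak contributes at least $(e^t-o(1))\Phi(b)$ if $x_1>b+s+t$, and at most $(e^t+o(1))\Phi(b)$ otherwise. The first case has probability asymptotic to $e^{-s-t}$. Substituting in (21) and letting $\eta\to0$ gives
$$q_n\sim e^{-s}=\frac{\phi(\zeta(b))}{\Phi(b)}.$$

The function $\Phi$ is log-convex, so $h$ is nonincreasing. Therefore
$$0\le\log\frac{\Phi(b)}{\Phi(\zeta(b))}\le s\,h(b)\to0 .$$
Writing $\zeta_n$ for $\zeta(b)$ at record length $n$, we have shown that $q_n\sim h(\zeta_n)$.

It remains to sum. Differentiating the definition of $\zeta$ gives
$$\zeta'(x)=\frac{1-h(x)}{1-\tilde h(\zeta(x))}\to1,$$
so $\zeta_{n+1}-\zeta_n\sim1/n$. Since $|h'/h|=|h-\tilde h|\le1$,
$$\frac{q_n}n\sim\int_{\zeta_n}^{\zeta_{n+1}}h(x)\,dx=\log\Phi(\zeta_n)-\log\Phi(\zeta_{n+1}).$$
The right side telescopes, and its sum diverges. The partial sums of $q_n/n$ are therefore asymptotic to $-\log\Phi(\zeta_{n+1})$.

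Finally, $-\log\Phi$ is increasing, concave, and zero at the origin. As $\zeta_{n+1}\sim\log n$, it follows that $-\log\Phi(\zeta_{n+1})\sim-\log\Phi(\log n)$. ■

## Appendix F: Proofs of the Propositions

*Proof of Proposition 1:* Use Lemma 4 with $z=b$ and $u_1=1/4$. By dominated convergence, $\int F_u^k\,d\nu\to1$. By (11) and $W_u\le V/\ell$, the $\nu$-integrals of $|Y_u|$, $W_u$, $R_u^2$, $R_uW_u$, and $Q_u$ are all $O_P(1/\ell)$. By (12), the prefactor in (10) is $O_P((\log\ell)^k)$, uniformly in $u$. Thus (9) gives $B_k\to1$ in probability. ■

*Proof of Proposition 2:* In part 1 we have $u_*=0$. Take $z=b$ and
$$\lambda=\ell^{2/3}+4\log(1/\phi(2\ell))=o(\ell).$$
By Lemma 2, the event $G\cap\{x_1>b+\lambda/2\}$ has probability $n^{-o(1)}$. On this event, (9) and (16) give
$$B_1\ge(1-o(1))\,e^{\lambda/2}\phi(2\ell)\to\infty.$$
Hence $p(1)B_1>p(0)$, and a false alarm occurs.

For part 2, assume property 1 of Lemma 1, which fails with probability $O(n^{-1/2})$. Since $u\le n^{-\gamma}$, (13) gives
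$$B_k\le B_k^\circ+2n^{-\gamma k}\int_{\Omega_k}\prod_je^{I(\omega_j)}\mathbf 1\{I(\omega_j)\le2\ell\}\,d\mu^k.$$
The bound on $EB_k^\circ$ does not depend on the hyperprior. By (6), the right side has mean $O(n^{-1/2}+(\ell n^{-\gamma})^k)$. Markov's inequality and a sum over $1\le k\le K-1$ finish the proof. ■
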